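\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{algorithm}{Algorithm}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}

\title{\bf The Exact Minimax Forecast Error in Gaussian FAR Models with Weak Factors and Structural Instabilities}
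\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how accurately one can forecast with a factor-augmented regression (FAR) whose loadings and coefficients change over time. The model is Gaussian, with weak VAR(1) factors, white idiosyncratic noise and piecewise continuous parameter paths, and the two dimensions of the panel grow proportionally. The local asymptotic minimax mean squared forecast error is obtained exactly, from the fixed point of two coupled linear smoothing problems. One explicit forecast attains it without knowledge of the parameters, the break dates or the number of factors. With one factor, a nonzero coefficient and loadings that move continuously without vanishing, discarding any fixed fraction of the past raises the minimax error. For some smooth loading paths, rolling forecasts with a bounded number of principal components have no predictive power, even if an oracle picks the window among all those above a logarithmic-power length, while the attainable error is arbitrarily close to the variance of the regression error.
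\end{abstract}

\section{Introduction}

Forecasters with access to many economic series commonly summarize them by a few principal components and use these as regressors. This is the factor-augmented regression (FAR) approach of \citet{SW2002}, whose sampling theory is due to \citet{BN2006}. Neither the loadings nor the regression coefficients are likely to stay constant over a long sample. \citet{BPSW2013} establish how much instability in the loadings principal components can tolerate, and \citet{SuW2017} estimate smoothly changing loadings locally.

The usual remedy for instability is to drop old observations. For observed regressors, \citet{PT2007}, \citet{IJR2017} and \citet{HW2022} study how many to drop. \citet{D2026} takes up the question for estimated factors. He selects the window by a feasible version of the conditional mean squared forecast error (MSFE) and gives conditions under which the selected window is asymptotically as good as the best one. His factors are pervasive, so the error from estimating them vanishes and enters his results through its order in probability. The case of a changing number of factors is left for future work.

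Two questions lie behind that analysis. How well can one forecast when the factors must be extracted from an unstable panel? And is the best rolling window close to that limit? We answer both when factors are weak in the sense of \citet{O2012}: the loading matrix has bounded norm, and the number of series $N$ is proportional to the sample size $T$. In this regime factor estimation has a first-order effect on the MSFE. Our model is Gaussian, with VAR(1) factors, white idiosyncratic noise and no observed regressors. Loadings and coefficients follow arbitrary piecewise continuous paths.

The main result (Theorems~\ref{thm:lower} and~\ref{thm:upper}) gives the local asymptotic minimax MSFE exactly. At the forecast origin, the whole panel is worth as much as a noisy measurement of the factors with a certain precision matrix, which solves an explicit fixed-point equation. No forecast does better uniformly over a shrinking neighborhood of the loadings' inner products, even with knowledge of all the other parameters. A single forecast attains the bound for every path. It needs no window, no break dates and no estimate of the number of factors, which may change over time.

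Two consequences concern windows. First, suppose there is one factor, its coefficient is nonzero, and its loadings never vanish or jump by a right angle. Then every forecast that discards a fixed fraction of the panel is inefficient (Theorem~\ref{thm:discard}), even if the discarded loadings are orthogonal to the current ones. Second, under an explicit spectral condition and mild regularity at the end of the sample, rolling forecasts with a bounded number of principal components converge to zero simultaneously over all windows longer than about $(\log T)^6$ (Theorem~\ref{thm:roll}). The infeasible best window is then useless, although for some smooth paths the factor can be recovered almost perfectly. This does not contradict \citet{D2026}, whose factors are strong.

The closest work on exact limits concerns spiked matrices. \citet{BBP2005} and \citet{P2007} describe principal components under constant loadings. \citet{M2017}, \citet{R2020} and \citet{CMX2022} give formulas for the mutual information in low-rank models, from which average estimation errors follow. With step-function loadings and serially independent factors, the Bayesian version of our model is of the type treated in the last two papers, and our fixed-point equation is an analogue of their optimality conditions. Those results take the prior as known and the rank as fixed or slowly growing. Here the rank is unrestricted, the target is a single date at the edge of the sample, and the bound is attained without knowing the model. For drifting structure, \citet{BJSY2022} obtain minimax rates for tracking a subspace, and \citet{GZCMP2016} derive a detection threshold in dynamic networks. Supervised forecasting with weak but consistently estimable factors is studied by \citet{HL2026}, among others.

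Our lower bound uses the cavity method \citep{LM2019} with a small auxiliary signal \citep{BM2019}. Jensen's inequality replaces the usual concentration of overlaps. The upper bound uses Gaussian conditioning \citep{B2014,BaM2011} with orthogonalized directions, as in \citet{MW2022}. The forecast extends the Krylov space form of partial least squares \citep{H1988}.

Section~\ref{sec:set} sets up the problem, Section~\ref{sec:main} states the assumptions and results, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:con} concludes. Appendix A contains the proofs. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\preceq$ for the positive semidefinite order, $P_{\cU}$ for the projection on a subspace $\cU$, and $C$ for a generic constant. For $B\succeq0$, let $\phi(B)=B(I+B)^{-1}$.

\section{Settings and Framework}\label{sec:set}

For a fixed horizon $h\ge1$, consider
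\begin{equation}\label{model}
y_{t+h}=\alpha(t/T)^\top f_t+\varepsilon_{t+h},\qquad x_t=\Lambda_tf_t+e_t,\qquad t=1,\ldots,T,
\end{equation}
where $f_t\in\R^r$, $x_t\in\R^N$, $\E f_tf_t^\top=I$, $\Var(\varepsilon_t)=\sigma^2$ and $T/N\to\tau$. The forecaster observes $x_1,\ldots,x_T$ and $y_{1+h},\ldots,y_T$, and predicts $y_{T+h}$.

We describe the loadings through their inner products across dates. Let $\ell(u)$, $u\in[0,1]$, be a path of linear maps from $\R^r$ into a separable Hilbert space $\cH$, with adjoints $\ell(u)^\top$, and let $K(u,v)=\ell(u)^\top\ell(v)$. The parameter set is
\[
\cN_T=\Big\{(\Lambda_1,\ldots,\Lambda_T):\ \max_{s,t\le T}\|\Lambda_s^\top\Lambda_t-K(s/T,t/T)\|\le\rho_T\Big\},
\]
where $\rho_T\to0$. It fixes the strength of the factors and the way the loadings turn, but says nothing about which series load on the factors.

The benchmark combines two smoothing problems. Call $b^{1/2}f_t$ plus independent standard normal noise a \emph{proxy of precision} $b\succeq0$. Let $\Gamma(\omega)=\sum_j\E(f_jf_0^\top)e^{-\mathrm{i}j\omega}$. If proxies of precision $b$ are available at all leads and lags, the variance of the smoothed factor is
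\[
\Phi(b)=I-\frac1{2\pi}\int_{-\pi}^{\pi}\big(\Gamma(\omega)^{-1}+b\big)^{-1}d\omega .
\]
The target itself carries the same information as a proxy of precision $a(u)=\alpha(u)\alpha(u)^\top/\sigma^2$.

Conversely, suppose that smoothed factors with variance $q(u)$ are available, where $0\preceq q(u)\preceq I$. Smoothing each series' loading path on them will turn out to give proxies of precision
\[
\Psi(q)(u)=\ell(u)^\top\phi\big(J(q)\big)\ell(u),\qquad J(q)=\tau\int_0^1\ell(v)q(v)\ell(v)^\top dv .
\]
Both maps are increasing. Starting from $m^0=0$, iterate
\begin{equation}\label{iter}
q^i(u)=\Phi\big(a(u)+m^i(u)\big),\qquad m^{i+1}=\Psi(q^i).
\end{equation}
The iterates increase to a pair $(q^*,m^*)$ satisfying
\begin{equation}\label{fix}
q^*=\Phi(a+m^*),\qquad m^*=\Psi(q^*).
\end{equation}

Finally, let $\cE(m)$ be the error variance of the best linear prediction of $\alpha(1)^\top f_0$ from proxies of precision $m$ at dates $t\le0$ and of precision $a(1)$ at dates $t\le-h$. This is a steady-state Kalman filter variance. For instance, when $h=1$ and $A$ is the autoregressive matrix of the factors,
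\[
\cE(m)=\alpha(1)^\top(\Pi^{-1}+m)^{-1}\alpha(1),\qquad \Pi=A\big(\Pi^{-1}+m+a(1)\big)^{-1}A^\top+I-AA^\top .
\]
Our benchmark is
\[
\cE^*=\cE\big(m^*(1)\big).
\]
Known loadings would give $\cE(K(1,1))$, so $\cE^*-\cE(K(1,1))$ is the price of factor estimation.

We compare two kinds of forecasts. The rolling forecast $\hat y_{R,p}$ extracts $p$ principal components from $[x_{T-R+1},\ldots,x_T]$, regresses $y_{t+h}$ on them over $T-R<t\le T-h$, and evaluates the fit at date $T$. This is the forecast of \citet{D2026} without observed regressors.

The new forecast starts from a subspace of $\R^N$. Let $n=\lfloor\sqrt T\rfloor$, $T_0=T-3n$, $X=[x_1,\ldots,x_{T_0}]$ and $Y=(y_{1+h},\ldots,y_{T_0+h})^\top$. For an integer $k$, partition $(0,1]$ into $2^k$ intervals $D$ of equal length. Let $\cW_k$ be the linear span of the maps
\[
v\mapsto\big(1\{t/T\in D\}\,v_{t+j}\big)_{t\le T_0},\qquad |j|\le k,
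\]
on $\R^{T_0}$, with out-of-range entries set to zero. Starting from $\cV_0=\mathrm{span}\{Y\}$ and $\cU_0=\{0\}$, define
\begin{equation}\label{spaces}
\cV_i=\cW_k\big(\cV_{i-1}+X^\top\cU_{i-1}\big),\qquad \cU_i=X\cV_i,\qquad i\ge1,
\end{equation}
where $\cW_k(\cdot)$ denotes the span of all images. These spaces increase with $i$ and $k$. Moreover, $\dim\cU_i\le\dim\cV_i\le(2^{k+1}(2k+1))^i$. With one interval and no shifts, \eqref{spaces} is partial least squares. With several intervals, it multiplies together covariance matrices from different parts of the sample.

\section{Main Results}\label{sec:main}

\begin{assumption}[Distributions]\label{a1}
The sequences $\{f_t\}$, $\{e_t\}$ and $\{\varepsilon_t\}$ are mutually independent.
\begin{description}
\item[(a)] $f_t=Af_{t-1}+\nu_t$ is stationary, with $\|A\|<1$. The $\nu_t$ are i.i.d.\ with mean zero, variance $I-AA^\top$ and finite fourth moments.
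\item[(b)] The $\varepsilon_t$ are i.i.d.\ with mean zero, variance $\sigma^2>0$ and finite fourth moments.
\item[(c)] The $e_t$ are i.i.d.\ $\mathrm N(0,I_N)$.
\item[(d)] $\nu_t$ and $\varepsilon_t$ are normal.
\end{description}
\end{assumption}

\begin{assumption}[Paths and dimensions]\label{a2}\
\begin{description}
\item[(a)] $\ell$ and $\alpha$ have finitely many discontinuities, have one-sided limits everywhere, and are continuous at $u=1$.
\item[(b)] $T/N\to\tau\in(0,\infty)$, $\rho_T\to0$ and $\rho_T\sqrt{T/\log T}\to\infty$.
\end{description}
\end{assumption}

Assumption~\ref{a2} allows breaks, smooth trends and rough drift. The rank of $\ell(u)$ may vary, so factors can enter and leave the panel. Loading paths drawn independently across series from a centered Gaussian process with covariance $K/N$ belong to $\cN_T$ with probability tending to one. Assumption~\ref{a1}(c) is restrictive, although a known idiosyncratic covariance matrix reduces to it by whitening.

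\begin{theorem}[Lower bound]\label{thm:lower}
Under Assumptions~\ref{a1} and~\ref{a2},
\[
\liminf_{T\to\infty}\ \inf_{\hat y}\ \sup_{\cN_T}\ \E(y_{T+h}-\hat y)^2\ \ge\ \sigma^2+\cE^*.
\]
The infimum is over all functions of the data, which may depend on $r$, $K$, $\alpha$, $A$ and $\sigma^2$.
\end{theorem}

The following forecast uses none of these quantities.

\begin{algorithm}\
\begin{enumerate}
\item Set $k=\lfloor(\log T)^{1/3}\rfloor$ and compute a matrix $U$ whose columns are an orthonormal basis of $\cU_k$.
\item Stack $U^\top x_{t-j}$ and $y_{t-j}$, $j=0,\ldots,k$, in a vector $z_t$.
\item Regress $y_{t+h}$ on $z_t$ over $T-2n<t\le T-n$ to obtain $\hat\delta$. Set $\hat\delta=0$ if it is undefined or its norm exceeds $\log T$.
\item Forecast $\hat y^*=\hat\delta^\top z_T$.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Adaptive attainability]\label{thm:upper}
Under Assumptions~\ref{a1}(a)--(c) and~\ref{a2},
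\[
\limsup_{T\to\infty}\ \sup_{\cN_T}\ \E(y_{T+h}-\hat y^*)^2\ \le\ \sigma^2+\cE^*.
\]
If Assumption~\ref{a1}(d) also holds, the minimax MSFE over $\cN_T$ therefore converges to $\sigma^2+\cE^*$, and $\hat y^*$ attains it.
\end{theorem}

Thus not knowing the form of the instability costs nothing to first order. Given their variances, normal factor innovations and regression errors are least favorable.

The formula also measures the value of old data. For $c\in(0,1)$, let $\cE^*_c$ be the benchmark computed with $\ell\,1_{[1-c,1]}$ in place of $\ell$. We use the conventions $\ell(0-)=\ell(0+)$ and $\ell(1+)=\ell(1)$.

\begin{theorem}[Cost of discarding the past]\label{thm:discard}
Let Assumptions~\ref{a1} and~\ref{a2} hold. For forecasts that use $x_t$ only for $t>(1-c)T$, Theorem~\ref{thm:lower} holds with $\cE^*_c$ in place of $\cE^*$. Suppose in addition that $r=1$, and that $\alpha(u)\neq0$ and $\ell(u-)^\top\ell(u+)\ne0$ for all $u$. Then $\cE_c^*>\cE^*$ for every $c\in(0,1)$.
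\end{theorem}

For example, let the loadings be constant in the first half of the sample and then turn continuously through a right angle. The early loadings are orthogonal to the current ones, yet dropping any initial fraction of the sample is costly. Early data sharpen the estimates at intermediate dates, and these in turn sharpen the current ones.

The last result covers windows chosen in any manner. Define
\[
\Theta=\tau\sup_{0<c\le1}\frac1c\Big\|\int_{1-c}^1\ell(u)\ell(u)^\top du\Big\|^2 .
\]
The condition $\Theta<1$ places every window below the phase transition of \citet{BBP2005}.

\begin{theorem}[Failure of the best window]\label{thm:roll}
Let Assumptions~\ref{a1} and~\ref{a2} hold, with $\Theta<1$. Let $n_1=\lceil(\log T)^3\rceil$, and take loadings in $\cN_T$ such that $\sum_{t>T-n_1}\|\Lambda_t-\Lambda_T\|^2\to0$. Then, for every fixed $\bar p$,
\[
\max_{n_1^2\le R\le T}\ \max_{p\le\bar p}\ |\hat y_{R,p}|\overset{P}{\longrightarrow}0 .
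\]
Hence every choice of $(R,p)$ in this range, feasible or not, has an MSFE whose lower limit is at least $\sigma^2+\|\alpha(1)\|^2$.
\end{theorem}

The condition on the last $n_1$ dates holds whenever the loading paths are uniformly H\"older continuous near the end of the sample. The conclusion applies in particular to the window that minimizes the true conditional loss.

\section{Examples}\label{sec:ex}

Throughout this section, $r=1$ and $\alpha\neq0$ is constant.

\emph{Constant loadings.} Let $K\equiv\theta$ and $A=0$. Then $\cE^*=\alpha^2/(1+m^*)$, and \eqref{fix} reads
\[
q^*=\frac{a+m^*}{1+a+m^*},\qquad m^*=\frac{\tau\theta^2q^*}{1+\tau\theta q^*}.
\]
As $a\to0$, the explained share $1-\cE^*/\alpha^2$ tends to $(\tau\theta^2-1)_+/(\tau\theta(1+\theta))$. This is the familiar limiting squared correlation between the factor and the first principal component \citep{P2007,O2012}. Here $\Theta=\tau\theta^2$, so $\Theta<1$ forces $m^*<1$. When principal components fail under constant loadings and $A=0$, no method explains more than half of the variance of the factor.

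\emph{Cycling loadings.} Instability changes this conclusion. Fix any $\tau$ and $A$. For an integer $d$, let $\theta=d/\sqrt{2\tau}$ and
\[
\ell(u)=\sqrt{\theta/d}\,\big(\cos(2\pi jdu),\ \sin(2\pi jdu)\big)_{j=1}^d\in\R^{2d}.
\]
Take $\Lambda_t=O\ell(t/T)$, where $O$ has orthonormal columns. We have $\|\ell(u)\|^2=\theta$, and the integral of $\ell\ell^\top$ over any interval of length $1/d$ is $\theta I/(2d^2)$. The norm in the definition of $\Theta$ is therefore at most $\min\{c\theta,\theta/(2d^2)\}$ for $c\le1/d$, and at most $c\theta/d$ otherwise. Thus $\Theta\le\tau\theta^2/d^2=1/2$, and Theorem~\ref{thm:roll} applies.

On the other hand, $q^0=\Phi(a)$ is a positive constant and $J(q^0)=q^0\sqrt{\tau/8}\,I$. Consequently,
\[
\cE^*\le\frac{\alpha^2}{1+m^1(1)}=\frac{\alpha^2}{1+\theta\,\phi\big(q^0\sqrt{\tau/8}\big)}\longrightarrow0\qquad\text{as }d\to\infty .
\]
For large $d$, the oracle window explains none of the predictable variation in $y_{T+h}$, while $\hat y^*$ explains almost all of it.

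\section{Conclusion}\label{sec:con}

For Gaussian FAR models with weak factors and piecewise continuous instabilities, this paper finds the exact local minimax MSFE and a forecast that attains it adaptively. In this setting the best rolling window can be a poor benchmark, because efficient factor extraction links different parts of the sample.

The results are asymptotic and come without a rate. The basis in the algorithm has dimension $T^{o(1)}$, but it is large at realistic sample sizes, and we make no claim about finite-sample performance. Smaller bases, observed regressors, and idiosyncratic errors with unknown dependence remain to be studied.

\section*{Appendix A: Proofs of Results}
\renewcommand{\theequation}{A.\arabic{equation}}\setcounter{equation}{0}

We use three standard facts. First, matrix inversion is decreasing and convex on positive definite matrices, and $\phi$ is increasing with $\|\phi(B)-\phi(B')\|\le\|B-B'\|$.

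Second, $\ell$ is a uniform limit of step functions. Hence weak-$*$ convergence of $q$ in $L^\infty$ implies norm convergence of $J(q)$ and uniform convergence of $\Psi(q)$.

Third, let $\cP$ and $\cP^-$ be the inverses of the covariance operators of $(f_t)_{t\in\mathbb Z}$ and $(f_t)_{t\le0}$. They are block tridiagonal, bounded and bounded below, and
\begin{equation}\label{prec}
\begin{split}
I-\Phi(b)&=\big[(\cP+\diag(b))^{-1}\big]_{00},\\
\cE(m)&=\alpha(1)^\top\big[(\cP^-+\diag(m+a(1)1_{t\le-h}))^{-1}\big]_{00}\,\alpha(1).
\end{split}
\end{equation}
Both expressions are decreasing and Lipschitz in the precision. They can be approximated in two ways.
\begin{itemize}
\item[(T1)] Use only the proxies within $L$ dates of zero. The error variances decrease to \eqref{prec} as $L\to\infty$.
\item[(T2)] Replace the operators in \eqref{prec} by their principal submatrices on $|t|<L$ before inverting. The results increase to \eqref{prec}, because $v^\top B^{-1}v=\sup_w(2v^\top w-w^\top Bw)$ and the submatrix restricts the support of $w$.
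\end{itemize}
By Dini's theorem, both limits are uniform over bounded sets of precisions.

We state three lemmas, then prove the theorems, and finally prove the lemmas.

\begin{lemma}\label{l:fix}
Let Assumptions~\ref{a1}(a) and~\ref{a2}(a) hold. If $0\preceq q\preceq I$ and $q\preceq\Phi(a+\Psi(q))$ almost everywhere, then $\cE(\Psi(q)(1))\ge\cE^*$.
\end{lemma}

\begin{lemma}\label{l:tv}
\begin{enumerate}
\item Let $W$ be a square-integrable random vector, $\cG$ a $\sigma$-field, $M$ a $\cG$-measurable matrix, and $\xi=MW$. Let $s$ be uniform on $[0,\epsilon]$ and let $Z$ and $e$ be standard normal vectors, all independent of each other and of $(W,\cG)$. Put $\cG'=\cG\vee\sigma(s,\sqrt sW+Z)$. For every $c>0$, the expected total variation distance between the law of $\xi+e$ given $\cG'$ and $\mathrm N(\E[\xi|\cG'],I)$ is at most
\[
2c^{-2}\E\|\xi\|^2+e^{c^2/2}\big(\epsilon^{-1}\E[\|M\|^2\|\xi\|^2]\big)^{1/4}.
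\]
\item Suppose that two joint laws of a scalar $V$ and an observation are within $\delta$ in total variation, and that under both $V$ has the same centered normal law, with variance at most $C$. Then the two minimal mean squared errors for predicting $V$ differ by at most a function of $(\delta,C)$ that vanishes as $\delta\to0$.
\end{enumerate}
\end{lemma}

Write $X=S+E$, where $S$ has columns $\Lambda_tf_t$ and the matrix $E$ has columns $e_t$.

\begin{lemma}\label{l:cond}
Let Assumption~\ref{a1}(a)--(c) hold, and fix $k$ and $i_0$. There are orthonormal sequences $(v_j)$ and $(u_j)$ whose initial segments span $\cV_i$ and $\cU_i$, respectively, for $1\le i\le i_0$, with the following property. On an enlarged probability space there is a family of independent standard normal vectors, of size not depending on $T$ and independent of $\{f_t,\varepsilon_t\}$, that contains distinct members $\gamma_j\in\R^N$ and $\kappa_j\in\R^{T_0}$ such that, for $1\le i\le i_0$,
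\[
Sv_j+\gamma_j\in\cU_i\ \text{ if }v_j\in\cV_i,\qquad S^\top u_j+\kappa_j\in\cV_i+X^\top\cU_i\ \text{ if }u_j\in\cU_i .
\]
\end{lemma}

\subsection*{Proof of Theorem~\ref{thm:lower}}

\emph{Step 1: a prior and some extra information.} Write $\ell_t=\ell(t/T)$ and identify the span of their ranges with $\R^d$, where $d\le rT$. Let $G$ be an independent $N\times d$ standard normal matrix with rows $g_i^\top$, and put $\Lambda_t=N^{-1/2}G\ell_t$. Each entry of $\Lambda_s^\top\Lambda_t$ is an average of $N$ independent products of normal variables. By Bernstein's inequality and a union bound, the loadings lie in $\cN_T$ with probability tending to one.

Lemma~\ref{l:tv}(2), with $V=y_{T+h}$, shows that conditioning the prior on $\cN_T$ changes the Bayes risk by $o(1)$. Since $\varepsilon_{T+h}$ is independent of the data, it suffices to prove
\[
\underline{\cE}:=\liminf_{T}\E\,\Var\big(\alpha(1)^\top f_T\,\big|\,\text{data}\big)\ge\cE^*
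\]
under the unconditioned prior. We pass to a subsequence along which the lower limit is attained.

Fix $\epsilon\in(0,1)$ and an integer $L>h$, and let $F=(f_1,\ldots,f_T)$. We give the forecaster two kinds of additional information. The first is $f_t$ at the positive dates among $T-L,T-2L,\ldots$, and at all dates before the earliest of these. The second consists of $s_1$, $s_2$ and the signals
\[
\sqrt{s_1}\,G+Z_1,\qquad\sqrt{s_2}\,F+Z_2,
\]
where $s_1,s_2$ are independent and uniform on $[0,\epsilon]$, and $Z_1,Z_2$ are independent standard normal arrays. Let $\cF$ denote all the information, and define
\[
q_t=\E\big[\E(f_t|\cF)\E(f_t|\cF)^\top\big],\qquad m_t=\E\big[\E(\Lambda_t|\cF)^\top\E(\Lambda_t|\cF)\big].
\]
Conditioning on less information decreases both matrices. In Steps 2 and 3, $o(1)$ terms are uniform in the dates for fixed $(\epsilon,L)$, and $C$ does not depend on $(\epsilon,L)$.

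\emph{Step 2: removing one series.} Let $\cF^1$ be $\cF$ without the first series $(x_{1t})_{t\le T}$. Given $\cF^1$, the vector $g_1$ is independent of $F$ and is normal with precision $(1+s_1)I$. The removed series equals $\xi$ plus standard normal noise, where $\xi_t=N^{-1/2}g_1^\top\ell_tf_t$.

Apply Lemma~\ref{l:tv}(1) with $W=\mathrm{vec}(F)$ and $\cG'=\cF^1\vee\sigma(g_1)$. Here $\E\|\xi\|^4=O(1)$ and $\|M\|^2=N^{-1}\max_t\|\ell_t^\top g_1\|^2$, so $\E[\|M\|^2\|\xi\|^2]=O(N^{-1}\log T)$. The joint law of $g_1$ and the information therefore changes by $o(1)$ in total variation if the first series is replaced by
\[
N^{-1/2}g_1^\top\ell_t\bar f_t+e_{1t},\qquad\bar f_t=\E(f_t|\cF^1).
\]
After this replacement, $g_1$ is the coefficient of a normal linear regression. Its posterior variance is $((1+s_1)I+N^{-1}\sum_t\ell_t\bar f_t\bar f_t^\top\ell_t^\top)^{-1}$. We apply Lemma~\ref{l:tv}(2) to $v^\top g_1$ for every unit vector $v$, and then use Jensen's inequality and $\E\bar f_t\bar f_t^\top\preceq q_t$. This gives
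\[
\E\,\Var(g_1|\cF)\succeq\big((1+\epsilon)I+J_T\big)^{-1}-o(1)I,\qquad J_T=\frac1N\sum_{t=1}^T\ell_tq_t\ell_t^\top .
\]
By symmetry across series, $m_t=\ell_t^\top(I-\E\,\Var(g_1|\cF))\ell_t$. Hence
\begin{equation}\label{row}
m_t\preceq\ell_t^\top\phi(J_T)\ell_t+(C\epsilon+o(1))I .
\end{equation}

\emph{Step 3: removing one stretch of dates.} Let $\cT$ be either the $L-1$ dates between two successive revealed dates, or the last $L$ dates. Let $\cF^{\cT}$ be $\cF$ without $x_t$, $t\in\cT$. By the Markov property, given $\cF^{\cT}$, the vector $f_{\cT}=(f_t)_{t\in\cT}$ is independent of $G$. It is normal with precision $\cP_{\cT}+\diag(a_t+s_2I)$, where $a_t=a(t/T)1_{t\le T-h}$. Here $\cP_{\cT}$ is the principal submatrix of $\cP$, or of $\cP^-$ for the last stretch.

Apply Lemma~\ref{l:tv}(1) with $W=\mathrm{vec}(G)$, $\xi=(\Lambda_tf_t)_{t\in\cT}$ and $\cG'=\cF^{\cT}\vee\sigma(f_{\cT})$. Now $\|M\|^2\le C\|f_{\cT}\|^2/N$ and $\E\|\xi\|^4=O(1)$. At a total variation cost of $o(1)$, we may thus replace the removed observations by $\bar\Lambda_tf_t+e_t$, where $\bar\Lambda_t=\E(\Lambda_t|\cF^{\cT})$. This adds $\diag(\bar\Lambda_t^\top\bar\Lambda_t)$ to the precision, and $\E\bar\Lambda_t^\top\bar\Lambda_t\preceq m_t$. As in Step 2, we obtain
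\begin{equation}\label{col}
\E\,\Var(f_{\cT}|\cF)\succeq\big(\cP_{\cT}+\diag(a_t+m_t+\epsilon I)\big)^{-1}-o(1)I .
\end{equation}

\emph{Step 4: limits.} Along a further subsequence, the step functions $u\mapsto q_{\lceil uT\rceil}$ converge weak-$*$ to some $q=q^{\epsilon,L}$ with $0\preceq q\preceq I$. Then $J_T\to J(q)$ in norm. By \eqref{row}, $m_t\preceq\Psi(q)(t/T)+C\epsilon I$ for all $t$ once $T$ is large.

The functions $a$ and $\Psi(q)$ are piecewise continuous, so they are asymptotically constant on all but a bounded number of stretches. We insert the bound on $m_t$ in \eqref{col} and use $q_t=I-\E\,\Var(f_t|\cF)$. Averaging over the dates in any interval gives, almost everywhere,
\begin{equation}\label{sub}
\begin{split}
q&\preceq\Phi_L\big(a+\Psi(q)+C\epsilon I\big),\\
\Phi_L(b)&=I-\frac1L\sum_{j=1}^{L-1}\big[(\cP_{\{1,\ldots,L-1\}}+\diag(b))^{-1}\big]_{jj}.
\end{split}
\end{equation}
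The last stretch gives
\begin{equation}\label{last}
\underline{\cE}\ge\cE_L\big(\Psi(q)(1)+C\epsilon I\big),
\end{equation}
where $\cE_L$ is the approximation (T2) of $\cE$. The variational formula in (T2) also shows that $\Phi_L\to\Phi$ uniformly on bounded sets, because most indices $j$ are far from both ends of the stretch.

Finally, let $L\to\infty$ and $\epsilon\to0$ along a sequence on which $q^{\epsilon,L}$ converges weak-$*$ to some $\bar q$. Then \eqref{sub} and \eqref{last} become $\bar q\preceq\Phi(a+\Psi(\bar q))$ and $\underline{\cE}\ge\cE(\Psi(\bar q)(1))$. Lemma~\ref{l:fix} completes the proof.\qed

\subsection*{Proof of Theorem~\ref{thm:upper}}

It is enough to consider an arbitrary sequence of loadings in $\cN_T$. We use repeatedly that $\|\Lambda_t\|\le C$ and $\|\Lambda_s-\Lambda_t\|^2\le\|\ell_s-\ell_t\|^2+4\rho_T$. The main step is the following claim.

\medskip\noindent\emph{Claim. For every $i\ge0$ and $\delta>0$, and every sufficiently large fixed $k$, with probability tending to one,}
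\begin{equation}\label{claim}
\Lambda_t^\top P_{\cU_i}\Lambda_t\succeq m^i(t/T)-\delta I\qquad\text{for all }t\le T .
\end{equation}

The claim is trivial for $i=0$. Assume it for $i$. Fix $\delta$ and a lag length $L$, take $k\ge L$ large enough for \eqref{claim}, and apply Lemma~\ref{l:cond} with $i_0=i+1$. Let $\omega_k^2$ be the average, over the $2^k$ intervals $D$, of the sum of the squared oscillations of $\ell$, $\alpha$ and $q^i$ on $D$. Piecewise continuity gives $\omega_k\to0$ as $k\to\infty$.

\emph{Step 1: $\cV_{i+1}$ contains smoothed factors.} Let $U_i$ have as columns the vectors $u_j$ that span $\cU_i$. The $t$-th entries of the vectors $S^\top u_j+\kappa_j$ form the vector
\[
\pi_t=U_i^\top\Lambda_tf_t+\kappa_{(t)},
\]
where $\kappa_{(t)}$ collects the $t$-th entries of the $\kappa_j$. When $i=0$, the vector $\pi_t$ is empty.

For each interval $D$, choose a date $t_D$ with $t_D/T\in D$, and put $H_D=U_i^\top\Lambda_{t_D}$. Consider the stationary model in which one observes $H_Df_t$ plus standard white noise, and $\alpha(t_D/T)^\top f_t+\varepsilon_{t+h}$, treating $H_D$ as a constant. Take the best linear estimate of $f_t$ from dates $t-L,\ldots,t+L$ in that model. Its coefficient matrix has norm at most $\max(1,1/\sigma)$, since the estimate has variance at most $I$ and the regressors have variance at least $\min(1,\sigma^2)I$. By (T1) and \eqref{claim}, its error variance is at most
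\begin{equation}\label{errvar}
I-\Phi\big(a(t_D/T)+H_D^\top H_D\big)+\epsilon_LI\preceq I-q^i(t_D/T)+(C\delta+\epsilon_L)I,
\end{equation}
where $\epsilon_L\to0$ as $L\to\infty$.

For $t/T\in D$, apply these coefficients to $(\pi_{t+j},y_{t+j+h})_{|j|\le L}$, with entries outside the range $1\le t+j\le T_0$ set to zero. Call the result $\tilde f_t$. By Lemma~\ref{l:cond} and \eqref{spaces}, every vector with entries $c_D^\top\tilde f_t$, for $c_D\in\R^r$, belongs to $\cV_{i+1}$. The coefficients need not be known to the forecaster, since only the span matters.

Replacing $\Lambda_t$ and $\alpha(t/T)$ by their values at $t_D$ changes $\tilde f_t$ by at most $C_L\omega_k+o_P(1)$ in root mean square over $t$. The finitely many dates at the edges of the intervals are negligible. On each $D$, the sample autocovariances of $f_t$, $\varepsilon_{t+h}$ and the whole finite family of normal vectors of length $T_0$ converge to their population values. Because the coefficients are bounded, their randomness does not affect this convergence. After the replacement, the sample second moment of $f_t-\tilde f_t$ on $D$ therefore obeys the bound \eqref{errvar} up to $o_P(1)$.

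For a unit vector $w\in\R^N$, take $c_D=\Lambda_{t_D}^\top w$. Since the projection minimizes distance,
\begin{align*}
\frac1N\|P_{\cV_{i+1}}S^\top w\|^2&\ge\frac1N\sum_{t\le T_0}\Big[(w^\top\Lambda_tf_t)^2-(w^\top\Lambda_tf_t-c_D^\top\tilde f_t)^2\Big]\\
&\ge\frac1N\sum_{t\le T_0}w^\top\Lambda_tq^i(t/T)\Lambda_t^\top w-\Delta,
\end{align*}
where $\Delta=C(\delta+\epsilon_L)+C_L\omega_k+o_P(1)$ does not depend on $w$. Thus
\begin{equation}\label{Jhat}
\frac1NSP_{\cV_{i+1}}S^\top\succeq J^i_T-\Delta I,\qquad J_T^i=\frac1N\sum_{t\le T_0}\Lambda_tq^i(t/T)\Lambda_t^\top .
\end{equation}

\emph{Step 2: $\cU_{i+1}$ contains smoothed loadings.} Let $B=N^{-1/2}[Sv_j]$ and $Q=N^{-1/2}[\gamma_j]$, with $j$ ranging over the basis of $\cV_{i+1}$. The columns of $B+Q$ lie in $\cU_{i+1}$, and $\|B\|=O_P(1)$.

The $\gamma_j$ come from a finite family that is independent of $S$, and $\E\|S\|_F^2=O(T)$. Hence
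\[
Q^\top Q=I+o_P(1),\qquad\|Q^\top B\|\le N^{-1/2}\|Q^\top S\|=o_P(1),\qquad\max_t\|Q^\top\Lambda_t\|=o_P(1).
\]
Projecting on the columns of $B+Q$ gives, uniformly in $t$,
\[
\Lambda_t^\top P_{\cU_{i+1}}\Lambda_t\succeq\Lambda_t^\top B(I+B^\top B)^{-1}B^\top\Lambda_t-o_P(1)I=\Lambda_t^\top\phi(BB^\top)\Lambda_t-o_P(1)I .
\]
Now $BB^\top$ is the left side of \eqref{Jhat}, so $\phi(BB^\top)\succeq\phi(J_T^i)-\Delta I$.

For each power $j$, the matrix $\Lambda_t^\top(J^i_T)^j\Lambda_t$ is a Riemann sum involving the loadings only through the products $\Lambda_s^\top\Lambda_{s'}$. It differs from $\ell_t^\top J(q^i)^j\ell_t$ by $o(1)$, uniformly in $t$. Approximating $\phi$ by polynomials on a bounded interval, we get $\Lambda_t^\top\phi(J^i_T)\Lambda_t=m^{i+1}(t/T)+o(1)$ uniformly. So \eqref{claim} holds for $i+1$ with error $C\Delta+o_P(1)$. Choosing $\delta$ small, then $L$ large, and then $k$ large proves the claim.

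The spaces are nested and the algorithm's $k$ diverges. It follows that
\begin{equation}\label{mhat}
\hat m:=\Lambda_T^\top UU^\top\Lambda_T\succeq m^*(1)-o_P(1)I .
\end{equation}

\emph{Step 3: the final regression.} The vector $\zeta_t=(y_{t+h},z_t^\top)^\top$ has dimension at most $e^{Ck^2}=T^{o(1)}$. Let $\Sigma(U)$ be its variance in the stationary model with parameters frozen at $\Lambda_T$ and $\alpha(1)$, treating $U$ as a constant. Each coordinate has its own noise term and $\Gamma$ is bounded. The eigenvalues of $\Sigma(U)$ therefore lie in $[\min(1,\sigma^2),C]$. The associated best linear predictor has coefficient $\delta(U)$ of bounded norm. By (T1), its error variance is $\sigma^2+\cE(\hat m)+o(1)$, uniformly in $U$.

Define $\zeta_t^\circ$ as $\zeta_t$ with each $f_s$ replaced by $\sum_{j<n/2}A^j\nu_{s-j}$. The difference is exponentially small in $n$ in $L^4$. For $t>T-2n$, the shocks entering $\zeta_t^\circ$ are independent of $U$. Those entering $\zeta_T^\circ$ are independent of $(U,\hat\delta)$.

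The parameters vary by $o(1)$ after date $T_0$. Hence $\E(\zeta_t^\circ\zeta_t^{\circ\top}|U)$ is within a deterministic $o(1)$ of $\Sigma(U)$ in operator norm, for all $t>T-2n$. Given $U$, each coordinate of $\zeta_t^\circ$ is a linear process with geometrically decaying coefficients and bounded fourth moments. Each entry of the sample second moment matrix over the $n$ regression dates thus has conditional variance $O(1/n)$.

By Chebyshev's inequality, outside an event of probability $O(T^{-1/5})$, the sample second moment matrix of $\zeta_t$ is within $o(1)+T^{-1/8}$ of $\Sigma(U)$. On this good event, $\|\hat\delta-\delta(U)\|=o(1)$. The bad event contributes $O(T^{-1/5}\log^2T)$ to the MSFE, because $\|\hat\delta\|\le\log T$. Therefore
\[
\E(y_{T+h}-\hat y^*)^2=\sigma^2+\E\,\cE(\hat m)+o(1).
\]
The function $\cE$ is bounded, decreasing and Lipschitz, so \eqref{mhat} gives the result.\qed

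\subsection*{Proof of Theorem~\ref{thm:discard}}

Let $\mathcal I=[1-c,1]$. Under the prior in the proof of Theorem~\ref{thm:lower}, the retained data and the target have the same joint law as when $\ell$ is replaced by $\ell1_{\mathcal I}$. The Bayes bound for that path gives the first assertion.

For the second, let $(q_c,m_c)$ be the limit of \eqref{iter} for $\ell1_{\mathcal I}$. Put $J_c=\tau\int_{\mathcal I}\ell q_c\ell^\top$ and $J^*=J(q^*)$. By induction, $q_c\le q^*$ and $m_c\le m^*$. Hence
\[
J^*-J_c=\tau\int_0^1\ell\,\beta\,\ell^\top,\qquad\beta=q^*-q_c1_{\mathcal I}\ge0 .
\]
Delete the finitely many points at which $\ell$, $\alpha$ or $1_{\mathcal I}$ is discontinuous. On the remaining set, $\beta$ is continuous. Split this set into $\mathcal Z=\{\beta=0\}$ and $\mathcal Z'=\{\beta>0\}$. Since $q^*\ge\Phi(a)>0$, all remaining points outside $\mathcal I$ are in $\mathcal Z'$.

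For $r=1$, the function $\Phi$ is strictly increasing and $\cE$ is strictly decreasing. So a remaining point $u\in\mathcal I$ is in $\mathcal Z$ exactly when $m_c(u)=m^*(u)$. Suppose that $\cE_c^*=\cE^*$. Then $1\in\mathcal Z$.

Take $u\in\mathcal Z$ and set $w_u=(I+J_c)^{-1}\ell(u)$. The positive semidefinite operator
\[
(I+J_c)^{-1}-(I+J^*)^{-1}=(I+J^*)^{-1}(J^*-J_c)(I+J_c)^{-1}
\]
has quadratic form $m^*(u)-m_c(u)=0$ at $\ell(u)$, so it annihilates $\ell(u)$. Thus $(J^*-J_c)w_u=0$, and by continuity $w_u\perp\ell(v)$ for every $v\in\mathcal Z'$. It follows that $J_cw_u=J_{\mathcal Z}w_u$, where $J_{\mathcal Z}=\tau\int_{\mathcal Z}\ell q_c\ell^\top$. Hence $w_u=(I+J_{\mathcal Z})^{-1}\ell(u)$.

The operator $(I+J_{\mathcal Z})^{-1}$ maps the closed span of $\{\ell(u):u\in\mathcal Z\}$ onto itself. The vectors $w_u$ therefore have the same closed span, and $\ell(u)\perp\ell(v)$ for all $u\in\mathcal Z$ and $v\in\mathcal Z'$.

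Both sets are nonempty and their closures cover $[0,1]$, so the closures meet at some $u_0$. Then a one-sided limit of $\ell$ at $u_0$ is orthogonal either to itself or to the other one-sided limit. Either case contradicts $\ell(u_0-)^\top\ell(u_0+)\ne0$.\qed

\subsection*{Proof of Theorem~\ref{thm:roll}}

Setting $\Lambda_t=\Lambda_T$ for $t>T-n_1$ changes the law of the model by a Kullback--Leibler divergence of $\frac12\sum_{t>T-n_1}\|\Lambda_t-\Lambda_T\|_F^2\to0$. We may therefore assume that the last $n_1$ loadings are equal.

Let $X_R=S_R+E_R$ be the last $R$ columns of the panel. Let $Y_R$ have entries $y_{t+h}$ for $T-R<t\le T-h$, followed by $h$ zeros. Let $\hat v_1,\ldots,\hat v_{\bar p}$ be the leading right singular vectors of $X_R$, with entries indexed by date.

\emph{Step 1: the signal.} There are $\eta>0$ and $C$ such that, with probability tending to one, for all $n_1^2\le R\le T$,
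\begin{equation}\label{signal}
\begin{gathered}
\|S_R\|\le(1-2\eta)(NR)^{1/4},\qquad\|S_R\|_F^2+\|Y_R\|^2\le CR,\\
f_T^\top\Big(\sum_{t>T-n_1}f_tf_t^\top\Big)^{-1}f_T\le\frac{\log T}{n_1}.
\end{gathered}
\end{equation}
The last two bounds follow from the ergodic theorem, applied backward from $T$. The second bound implies the first when $R\le\epsilon T$ and $\epsilon$ is small. For $R>\epsilon T$, approximate the loadings by step functions and apply the law of large numbers. This gives $\|S_R\|^2/T=\|\int_{1-R/T}^1\ell\ell^\top\|+o_P(1)$ uniformly in $R$, and so $\|S_R\|^4/(NR)\le\Theta+o_P(1)$.

From now on we condition on $\{f_t,\varepsilon_t\}$ satisfying \eqref{signal}. Each bound below holds for a given $R$ with probability $1-O(T^{-2})$, and hence for all $R$ simultaneously with probability tending to one.

\emph{Step 2: an upper bound.} Let $P$ project on the span of $Y_R$ and the last $n_1$ coordinate vectors. Its rank is at most $2\sqrt R$. Put
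\[
\Omega=\max_{\|u\|=\|v\|=1}\Big\{u^\top X_Rv+\frac\eta2\sqrt R\,\|Pv\|^2\Big\}.
\]
If two Gaussian processes have the same mean function and the increments of the first have smaller variances, the first has the smaller expected supremum \citep{V2000}. Hence $\E\Omega$ can only increase when $u^\top E_Rv$ is replaced by $g^\top(u^\top,v^\top)^\top$, with $g$ standard normal.

We then add $\frac12\sqrt N(1-\|u\|^2)+\frac12\sqrt R(1-\|v\|^2)$, which is zero on the spheres, and maximize over all $(u,v)$. Let
\[
D_0=\diag(\sqrt NI_N,\sqrt RI_R),\qquad H=\begin{pmatrix}0&(NR)^{-1/4}S_R\\(NR)^{-1/4}S_R^\top&\eta P\end{pmatrix}.
\]
Since $\|H\|\le1-\eta$, the result is
\[
\E\Omega\le\tfrac12(\sqrt N+\sqrt R)+\tfrac12\tr\big[D_0^{-1}(I-H)^{-1}\big].
\]
Now $(I-H)^{-1}\preceq I+H+H^2/\eta$ and $\tr D_0^{-1}=\sqrt N+\sqrt R$. Also $\tr(D_0^{-1}H)\le2\eta$, $\|D_0^{-1}\|\le C/\sqrt R$ and $\|H\|_F^2\le C\sqrt R$. Thus $\E\Omega\le\sqrt N+\sqrt R+C$. By Gaussian concentration, $\Omega\le\sqrt N+\sqrt R+C\sqrt{\log T}$.

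\emph{Step 3: a lower bound.} The sum $\|\cdot\|_{(\bar p)}$ of the $\bar p$ largest singular values is a norm. By the symmetry of $E_R$, we have $\E\|X_R\|_{(\bar p)}\ge\E\|E_R\|_{(\bar p)}$. The singular values of $E_R$ are distributed as those of a bidiagonal matrix whose $j$-th diagonal and superdiagonal entries are $\chi_{N-j+1}$ and $\chi_{R-j}$ variables \citep{S1985}.

Let $L=\lfloor\sqrt{\min(N,R)}\rfloor$. Test this matrix on both sides against the normalized indicators of the first $\bar p$ disjoint runs of $L$ consecutive indices. Since $\E\chi_j\ge\sqrt{j-1}$,
\[
\E\|E_R\|_{(\bar p)}\ge\bar p\Big(\sqrt{N-\bar pL}+(1-1/L)\sqrt{R-\bar pL-1}\Big)\ge\bar p(\sqrt N+\sqrt R)-C .
\]
Concentration gives $\|X_R\|_{(\bar p)}\ge\bar p(\sqrt N+\sqrt R)-C\sqrt{\log T}$. Evaluating the objective in $\Omega$ at each singular pair and summing, we obtain
\begin{equation}\label{deloc}
\sum_{j\le\bar p}\|P\hat v_j\|^2\le\frac{2}{\eta\sqrt R}\big(\bar p\,\Omega-\|X_R\|_{(\bar p)}\big)\le C\sqrt{\frac{\log T}{R}} .
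\end{equation}

\emph{Step 4: the forecast.} Let $w_j$ consist of the last $n_1$ entries of $\hat v_j$, and let $\mathcal C$ be the column space of $[f_{T-n_1+1},\ldots,f_T]^\top$. The law of $X_R$ is invariant under orthogonal maps of the last $n_1$ coordinates that fix $\mathcal C$ pointwise. Up to sign, the component of $w_j$ orthogonal to $\mathcal C$ therefore has a uniformly distributed direction. Its last entry is at most $C\|w_j\|\sqrt{\log T/n_1}$ in absolute value. The component in $\mathcal C$ obeys the same bound by \eqref{signal}. Hence
\[
|\hat v_{jT}|\le C\sqrt{\log T/n_1}\,\|P\hat v_j\|,\qquad|\hat v_j^\top Y_R|\le C\sqrt R\,\|P\hat v_j\| .
\]
By \eqref{deloc}, the Gram matrix of $\hat v_1,\ldots,\hat v_p$ over $t\le T-h$ is $I+o(1)$. Therefore
\[
|\hat y_{R,p}|\le C\sqrt{\log T/n_1}\,\sqrt R\sum_{j\le\bar p}\|P\hat v_j\|^2\le\frac{C\log T}{\sqrt{n_1}}\longrightarrow0 .
\]
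The statement about the MSFE follows from Fatou's lemma, since $y_{T+h}\sim\mathrm N(0,\sigma^2+\|\alpha(1)\|^2)$.\qed

\subsection*{Proof of Lemma~\ref{l:fix}}

Run the iteration $q\mapsto\Phi(a+\Psi(q))$ from $q\equiv I$. It decreases to a solution $(q^+,m^+)$ of \eqref{fix}, with $q^+\succeq q^*$ and $m^+\succeq m^*$. By induction, every $q$ as in the lemma satisfies $\Psi(q)\preceq m^+$. It remains to show that $\cE(m^+(1))=\cE(m^*(1))$. The two fixed points may differ, for instance when some factors are irrelevant for the target.

For trace-class operators $0\preceq B\preceq B'$, we have
\begin{equation}\label{trace}
\tr\big(B'\phi(B)\big)-\tr\big(B\phi(B')\big)\ge\tr\big((B'-B)\phi(B)^2\big)\ge0 .
\end{equation}
Indeed, the left side is $\tr((B'-B)\phi(B))-\tr(B(\phi(B')-\phi(B)))$. Convexity of the inverse gives $\phi(B')-\phi(B)\preceq(I+B)^{-1}(B'-B)(I+B)^{-1}$, and $\phi(B)-B(I+B)^{-2}=\phi(B)^2$.

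Apply \eqref{trace} with $B=J(q^*)$ and $B'=J(q^+)$. This yields
\begin{equation}\label{t1}
\int_0^1\big[\tr(q^+m^*)-\tr(q^*m^+)\big]du\ge0 .
\end{equation}
Next, let $b^*=a+m^*$ and $b^+=a+m^+$. Note that $\Phi(b)=\frac1{2\pi}\int\Gamma^{1/2}\phi(\Gamma^{1/2}b\Gamma^{1/2})\Gamma^{1/2}d\omega$. Applying \eqref{trace} with $B=\Gamma^{1/2}b^*\Gamma^{1/2}$ and $B'=\Gamma^{1/2}b^+\Gamma^{1/2}$ gives, for each $u$,
\[
\tr(b^+q^*)-\tr(b^*q^+)\ge\frac1{2\pi}\int_{-\pi}^{\pi}\tr\big((B'-B)\phi(B)^2\big)d\omega\ge0 .
\]
The left side equals $-\tr(a(q^+-q^*))-[\tr(q^+m^*)-\tr(q^*m^+)]$. By \eqref{t1}, its integral over $u$ is at most zero. Hence $(B'-B)B=0$ for almost all $(u,\omega)$, which means that
\[
(m^+-m^*)(u)\,\Gamma(\omega)\,b^*(u)=0 .
\]
By continuity, this holds at $u=1$ for all $\omega$.

At $u=1$, the processes $(m^+-m^*)^{1/2}f_t$ and $(b^*)^{1/2}f_t$ are thus uncorrelated at all leads and lags. Both $\alpha(1)^\top f_t$ and $(m^*)^{1/2}f_t$ are linear functions of the second process. A proxy of precision $m^+$ is equivalent to a proxy of precision $m^*$ together with one of precision $m^+-m^*$ that has independent noise. The additional proxies are uncorrelated with the target and with all the other observations. They leave the prediction error unchanged.\qed

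\subsection*{Proof of Lemma~\ref{l:tv}}

(1) Condition on $\cG$. For fixed $s$, let $V_s=\Var(W|\cG,\sqrt sW+Z)$ and $\varphi(s)=\E[\tr(MV_sM^\top)|\cG]$. An observation of precision $s+\delta$ is equivalent to independent observations of precisions $s$ and $\delta$. Using the second one linearly shows that
\[
\varphi(s)-\varphi(s+\delta)\ge\delta\,\E\big[\tr\big(MV_s(I+\delta V_s)^{-1}V_sM^\top\big)\,\big|\,\cG\big].
\]
Thus $\varphi$ is decreasing, and $-\varphi'(s)\ge\E[\|MV_s\|_F^2|\cG]$ almost everywhere. Let $\Sigma=\Var(\xi|\cG')=MV_sM^\top$. Integrating over $s$, and using $\|\Sigma\|_F\le\|M\|\|MV_s\|_F$, gives
\begin{equation}\label{decor}
\E\|\Sigma\|_F^2\le\epsilon^{-1}\E[\|M\|^2\|\xi\|^2],\qquad\E\,\tr\Sigma\le\E\|\xi\|^2 .
\end{equation}

Now condition on $\cG'$ and center $\xi$. We show that the total variation distance is at most $2c^{-2}\tr\Sigma+e^{c^2/2}\|\Sigma\|_F^{1/2}$. This is trivial unless $\tr\Sigma\le c^2/2$. In that case, conditioning on $\|\xi\|\le c$ changes the law of $\xi$ by at most $c^{-2}\tr\Sigma\le1/2$.

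Let $\xi_1$ and $\xi_2$ be independent draws from the conditioned law, so that $\E\xi_1\xi_1^\top\preceq2\Sigma$. The $\chi^2$ divergence of the law of $\xi_1+e$ from that of $e$ is
\[
\E e^{\xi_1^\top\xi_2}-1\le e^{c^2}\big(\E(\xi_1^\top\xi_2)^2\big)^{1/2}\le2e^{c^2}\|\Sigma\|_F .
\]
Total variation is at most half the square root of this divergence. Taking expectations and using \eqref{decor} proves (1).

(2) Let $[\cdot]$ denote truncation to $[-c,c]$, and let $\E$ and $\E'$ refer to the two laws. For any predictor $\hat V$,
\[
\E(V-\hat V)^2\ge\E([V]-[\hat V])^2\ge\E'([V]-[\hat V])^2-4c^2\delta .
\]
Under $\E'$, the $L^2$ norm of $[V]-[\hat V]$ is at least that of $V-[\hat V]$ minus that of $V-[V]$. Take $c=\delta^{-1/4}$, and then exchange the roles of the two laws.\qed

\subsection*{Proof of Lemma~\ref{l:cond}}

Reveal $\{f_t,\varepsilon_t\}$ first, and then reveal the matrix $E$ in rounds. In round $i$, extend the current vectors $v_j$ to an orthonormal basis of $\cV_i$, and reveal $Ev_j$ for each new vector in turn. This determines $\cU_i$. Next, extend the current vectors $u_j$ to an orthonormal basis of $\cU_i$, and reveal $E^\top u_j$ for each new vector in turn. This determines $\cV_{i+1}$.

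Every query is a function of the history. Let $P$ and $P'$ project on the vectors $u_j$ and $v_j$ queried so far. By induction on the queries, given the history, $(I-P)E(I-P')$ is distributed as the same projection of a new standard normal matrix.

Consider a new vector $v_j$ in round $i$, so that $P=P_{\cU_{i-1}}$ and $P'v_j=0$. Set
\[
\gamma_j=(I-P)Ev_j+P\tilde\gamma_j,
\]
where $\tilde\gamma_j$ is an auxiliary standard normal vector, which we add to the history. Then $\gamma_j$ is standard normal and independent of the earlier history. Moreover,
\[
Sv_j+\gamma_j=Xv_j+P(\tilde\gamma_j-Ev_j)\in\cU_i .
\]
For a new vector $u_j$ in round $i$, we have $P'=P_{\cV_i}$. In the same way, $\kappa_j=(I-P')E^\top u_j+P'\tilde\kappa_j$ is standard normal and independent of the earlier history, and $S^\top u_j+\kappa_j\in X^\top\cU_i+\cV_i$.

The number of queries in each half of a round is bounded by a constant that depends only on $k$ and $i_0$. Filling the unused positions with independent standard normal vectors gives a family of fixed size with the stated properties.\qed

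\begin{thebibliography}{99}

\bibitem[Bai and Ng(2006)]{BN2006} Bai, J., and S. Ng (2006). Confidence intervals for diffusion index forecasts and inference for factor-augmented regressions. \emph{Econometrica} 74, 1133--1150.

\bibitem[Baik et~al.(2005)]{BBP2005} Baik, J., G. Ben Arous, and S. P\'ech\'e (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Annals of Probability} 33, 1643--1697.

\bibitem[Barbier and Macris(2019)]{BM2019} Barbier, J., and N. Macris (2019). The adaptive interpolation method: A simple scheme to prove replica formulas in Bayesian inference. \emph{Probability Theory and Related Fields} 174, 1133--1185.

\bibitem[Bates et~al.(2013)]{BPSW2013} Bates, B. J., M. Plagborg-M{\o}ller, J. H. Stock, and M. W. Watson (2013). Consistent factor estimation in dynamic factor models with structural instability. \emph{Journal of Econometrics} 177, 289--304.

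\bibitem[Bayati and Montanari(2011)]{BaM2011} Bayati, M., and A. Montanari (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. \emph{IEEE Transactions on Information Theory} 57, 764--785.

\bibitem[Bienstock et~al.(2022)]{BJSY2022} Bienstock, D., M. Jeong, A. Shukla, and S.-Y. Yun (2022). Robust streaming PCA. arXiv:1902.03223.

\bibitem[Bolthausen(2014)]{B2014} Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Communications in Mathematical Physics} 325, 333--366.

\bibitem[Chen et~al.(2022)]{CMX2022} Chen, H.-B., J.-C. Mourrat, and J. Xia (2022). Statistical inference of finite-rank tensors. arXiv:2104.05360.

\bibitem[Djogbenou(2026)]{D2026} Djogbenou, A. A. (2026). Rolling window selection in FAR models with structural instabilities. arXiv:2610.12025.

\bibitem[Ghasemian et~al.(2016)]{GZCMP2016} Ghasemian, A., P. Zhang, A. Clauset, C. Moore, and L. Peel (2016). Detectability thresholds and optimal algorithms for community structure in dynamic networks. \emph{Physical Review X} 6, 031005.

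\bibitem[Helland(1988)]{H1988} Helland, I. S. (1988). On the structure of partial least squares regression. \emph{Communications in Statistics: Simulation and Computation} 17, 581--607.

\bibitem[Hirano and Wright(2022)]{HW2022} Hirano, K., and J. H. Wright (2022). Analyzing cross-validation for forecasting with structural instability. \emph{Journal of Econometrics} 226, 139--154.

\bibitem[Hounyo and Li(2026)]{HL2026} Hounyo, U., and Z. Li (2026). Supervised mixed-frequency learning for macro-financial forecasting when factors are weak. arXiv:2608.12589.

\bibitem[Inoue et~al.(2017)]{IJR2017} Inoue, A., L. Jin, and B. Rossi (2017). Rolling window selection for out-of-sample forecasting with time-varying parameters. \emph{Journal of Econometrics} 196, 55--67.

\bibitem[Lelarge and Miolane(2019)]{LM2019} Lelarge, M., and L. Miolane (2019). Fundamental limits of symmetric low-rank matrix estimation. \emph{Probability Theory and Related Fields} 173, 859--929.

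\bibitem[Miolane(2017)]{M2017} Miolane, L. (2017). Fundamental limits of low-rank matrix estimation: The non-symmetric case. arXiv:1702.00473.

\bibitem[Montanari and Wu(2022)]{MW2022} Montanari, A., and Y. Wu (2022). Statistically optimal first order algorithms: A proof via orthogonalization. arXiv:2201.05101.

\bibitem[Onatski(2012)]{O2012} Onatski, A. (2012). Asymptotics of the principal components estimator of large factor models with weakly influential factors. \emph{Journal of Econometrics} 168, 244--258.

\bibitem[Paul(2007)]{P2007} Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. \emph{Statistica Sinica} 17, 1617--1642.

\bibitem[Pesaran and Timmermann(2007)]{PT2007} Pesaran, M. H., and A. Timmermann (2007). Selection of estimation window in the presence of breaks. \emph{Journal of Econometrics} 137, 134--161.

\bibitem[Reeves(2020)]{R2020} Reeves, G. (2020). Information-theoretic limits for the matrix tensor product. arXiv:2005.11273.

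\bibitem[Silverstein(1985)]{S1985} Silverstein, J. W. (1985). The smallest eigenvalue of a large dimensional Wishart matrix. \emph{Annals of Probability} 13, 1364--1368.

\bibitem[Stock and Watson(2002)]{SW2002} Stock, J. H., and M. W. Watson (2002). Forecasting using principal components from a large number of predictors. \emph{Journal of the American Statistical Association} 97, 1167--1179.

\bibitem[Su and Wang(2017)]{SuW2017} Su, L., and X. Wang (2017). On time-varying factor models: Estimation and testing. \emph{Journal of Econometrics} 198, 84--101.

\bibitem[Vitale(2000)]{V2000} Vitale, R. A. (2000). Some comparisons for Gaussian processes. \emph{Proceedings of the American Mathematical Society} 128, 3043--3046.

\end{thebibliography}

\end{document}
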